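# The competitive ratio of Balance on the stochastic block model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluid limits describe how many nodes an online policy matches in a stochastic block model (SBM), but they do not say how far it is from a maximum matching. We ask what Balance guarantees over all block models, and which quantity it should balance. When it ranks the offline classes by their probability of offering a match, as proposed by Cherifa, Calauzènes and Perchet, its competitive ratio is exactly $1-1/e$. When it ranks them by their fraction of free nodes, the ratio is at least $0.821$. This second rule knows neither the connection probabilities nor the arrival law. Yet it exceeds $1-e^{1-e}\approx0.8206$, the optimal ratio for general i.i.d. arrivals with a known law. We also construct a sparse SBM on which no online policy reaches $0.8227$. The optimal ratio on the SBM is thus determined to within $0.0017$, and knowing the parameters can improve the worst-case guarantee by no more than that.

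## Introduction

In online bipartite matching, one side of a graph is present from the start and the other arrives node by node. Each arrival must be matched immediately or lost. The usual measure of a policy is its competitive ratio, the worst-case quotient between its expected matching size and that of a maximum matching.

The stochastic block model adds a group structure to this problem. Nodes belong to classes, and edges appear independently with probabilities that depend on the classes of their endpoints. Cherifa, Calauzènes and Perchet [6] brought the Balance algorithm to this setting by treating each offline class as one resource. Their rule prefers the class most likely to offer a free neighbor. They study its fluid limit and the cost of learning the probabilities it uses, but they do not compare it with a maximum matching.

This comparison is our subject. A class is not an ordinary resource of large capacity, because its members have different neighborhoods and it becomes harder to reach as it fills. The classical guarantees for Balance therefore do not apply, and it is not clear what should be balanced. We consider two rules:

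- **Ex-post Balance** [6] chooses, among the classes containing a free neighbor, the one with the highest match probability.
- **Fraction Balance** chooses, among the same classes, the one with the highest fraction of free nodes.

Our results are organized by what the policy knows.

- **When the probabilities are known.** Ex-post Balance has ratio exactly $1-1/e$, the lowest possible for a policy that matches whenever it can (Theorem 1). No online policy has ratio $0.8227$ (Theorem 2).
- **When the probabilities are unknown.** Fraction Balance has ratio at least $0.821$ (Theorem 3). The bound has an explicit error term and holds for sparse or dense graphs with any number of classes.

The optimal ratio on the sparse SBM was previously known to lie between $0.8206$ and about $0.837$. We improve both bounds, although we do not determine the exact value.

### Related works

The optimal ratio under adversarial arrivals is $1-1/e$ [12]. For i.i.d. arrivals with a known law, Chierichetti, Giacchini, Panconesi and Vattani [7] proved the upper bound $1-e^{1-e}$, and Dütting, Feldman and Molina [8] matched it. For an unknown law, Ranking achieves $0.696$ [13], and the optimal ratio is strictly below $1-e^{1-e}$ [8].

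Our potential function is that of [8], written in terms of free fractions. The outline of our argument follows Xu [17]: a small surplus over $1-e^{1-e}$ confines the process near an extremal trajectory, which the structure of the model then excludes. Xu uses integral arrival rates to gain $0.000867$ with a known law. That assumption does not hold in the SBM, and we use the independence of edges instead.

On Erdős–Rényi graphs with equal sides, Mastin and Jaillet [14] proved the ratio $0.837$ for greedy policies. Brandenberger, Chin, Sheffield and Shyamal [5] showed that it is tight and extended it to block models with equal expected degrees. Other random graphs are treated in [1, 16]. Formulas for maximum matchings in sparse random graphs go back to Karp and Sipser [11]; see [4, 5, 2].

Balance is due to Kalyanasundaram and Pruhs [10], and Fraction Balance is their rule applied to the relative loads of the classes. When all members of a large class have the same neighbors, it is nearly optimal in random order [15]. Theorem 2 shows that no policy has this property once edges are independent.

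## 1 Model

There are $N$ offline nodes, divided into classes $c\in[C]$ of sizes $N_c\ge1$. As in the algorithms of [6], the offline labels are visible. If they are random, we condition on them.

Each of the $T$ online nodes independently receives a class $d\in[D]$ with law $\nu$. It is then joined to each offline node of class $c$ independently with probability $p_{c,d}$. Its edges are revealed when it arrives.

We write $M_c(t)$ for the number of matched nodes of class $c$ after $t$ arrivals, and $M(t)=\sum_cM_c(t)$. The set $\mathcal C(t)$ consists of the classes in which arrival $t$ has a free neighbor. The size of a maximum matching of the final graph is $\mathrm{OPT}$.

In the *sparse regime* of [6], the parameters $C,D,\nu$ are fixed and
$$p_{c,d}=a_{c,d}/N,\qquad N_c/N\to b_c>0,\qquad T=\lfloor\alpha N\rfloor .$$
The competitive ratio of a policy is
$$\mathrm{CR}=\inf\ \liminf_{N\to\infty}\frac{\mathbb E[M(T)]}{\mathbb E[\mathrm{OPT}]},$$
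where the infimum is over all sparse models with positive mean degree. We denote by $\mathrm{CR}^*$ its supremum over online policies that know all parameters and labels.

## 2 Known compatibility probabilities

### 2.1 A warm-up: balancing match probabilities

The Myopic and Ex-ante Balance policies of [6] commit to a class before examining the edges of the arrival. Ex-post Balance examines them first, and selects the class $c\in\mathcal C(t)$ with the largest index
$$\sum_{d}\nu(d)\Big(1-(1-p_{c,d})^{N_c-M_c(t-1)}\Big).\tag{1}$$

A class has a large index when many online classes can reach it. Those are also the classes that would be easiest to fill later, so the rule spends its most flexible capacity first.

**Theorem 1.** *Every policy that commits to a class before seeing the edges has competitive ratio $0$. Ex-post Balance has competitive ratio exactly $1-1/e$.*

The proof is in Appendix B.

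### 2.2 An upper bound for all policies

Our hard instance starts from an Erdős–Rényi graph whose mean degree is slightly above $e$. We add just enough online nodes of high degree to make its maximum matching almost perfect. Offline, these nodes cover what the others leave free. Online, many of them arrive too early to be used in this way.

**Theorem 2.** *Let*
$$a=\frac{3\sqrt3}{2}\ln3,\qquad \alpha=\frac{8+3\ln3}{6\sqrt3}.$$
*Then*
$$\mathrm{CR}^*\le 1-\frac1a\ln\left(e^{a-a\alpha}+\frac{1-e^{-a\alpha}}{\alpha}\right)=0.82266\ldots$$
*This bound already holds for models with one offline class and two online classes.*

The proof is in Appendix C.

## 3 Unknown compatibility probabilities

### 3.1 Fraction Balance

A class that few arrivals can reach stays relatively empty. Its free fraction therefore signals that it should be served first, and no probability needs to be estimated.

> **Algorithm 1: Fraction Balance**
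>
> For $t=1,2,\dots$:
> 1. If $\mathcal C(t)=\emptyset$, leave arrival $t$ unmatched.
> 2. Otherwise choose $c\in\mathcal C(t)$ maximizing $1-M_c(t-1)/N_c$, breaking ties by smallest index.
> 3. Match $t$ to a uniformly chosen free neighbor in class $c$.

The policy does not use $p$, $\nu$, $T$ or the online labels.

### 3.2 Competitive ratio

**Theorem 3.** *Consider any stochastic block model and let $n=\min(T,N_1,\dots,N_C)$. Fraction Balance satisfies*
$$\mathbb E[M(T)]\ge\Big(0.821-\frac7{\sqrt n}\Big)\,\mathbb E[\mathrm{OPT}].$$
*Consequently,*
$$1-e^{1-e}<0.821\le \mathrm{CR}(\text{Fraction Balance})\le \mathrm{CR}^*<0.8227 .$$

Some condition on class sizes is necessary. With singleton classes and $p_{c,d}\in\{0,1\}$, the model contains every i.i.d. instance, and $0.821$ is impossible by [7].

To see where the bound comes from, consider one offline class that can be almost perfectly matched, and rescale time to $[0,1]$. Let $\varphi(x)$ be the matching rate, divided by $N$, when a fraction $x$ of the class is free. The existence of the large matching forces
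$$\varphi(x)\ge g(x):=x(1-\ln x).$$
The solution of $\dot x=-g(x)$ starting at $1$ ends at $e^{1-e}$, which gives the constant of [7, 8].

With independent edges, $\varphi$ is a mixture of functions $1-e^{-\lambda x}$. Hence, for equally spaced points $x_0<x_1<x_2<x_3$,
$$4\varphi(x_3)+5\varphi(x_1)\ge8\varphi(x_2)+\varphi(x_0).$$
The function $g$ violates this inequality at $\frac14,\frac12,\frac34,1$. So the process must move faster than the extremal curve, either early or late.

With several classes, the state follows a curve in $[0,1]^C$. However, only $x_1$ and $x_3$ need to be states of the process, and any two states lie on a line. The other two points are used only to bound OPT. This is what allows the argument to cover every block model. The full proof is in Appendix D.

## 4 Conclusion

On the stochastic block model, the guarantee of Balance depends strongly on the quantity it balances. Match probabilities give $1-1/e$. Free fractions give more than is possible for general i.i.d. arrivals, and come within $0.0017$ of the best worst-case ratio of a fully informed policy. The exact value of $\mathrm{CR}^*$ remains open, as does the best ratio when the offline labels are also hidden.

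## References

1. A. Aamand, J. Y. Chen, P. Indyk. (Optimal) online bipartite matching with degree information. *NeurIPS*, 2022.
2. T. Ameen, F. Sentenac, S. H. Yu. Flexibility allocation in random bipartite matching markets: exact matching rates and dominance regimes. arXiv:2604.02295, 2026.
3. M. Bayati, D. Gamarnik, P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Annals of Probability*, 2013.
4. C. Bordenave, M. Lelarge, J. Salez. Matchings on infinite graphs. *Probability Theory and Related Fields*, 2013.
5. A. Brandenberger, B. Chin, N. S. Sheffield, D. Shyamal. Matching algorithms in the sparse stochastic block model. *AofA*, 2024. arXiv:2403.02140.
6. M. Cherifa, C. Calauzènes, V. Perchet. Online matching on stochastic block model. arXiv:2506.04921, 2025.
7. F. Chierichetti, M. Giacchini, A. Panconesi, A. Vattani. A new impossibility result for online bipartite matching problems. *ICALP*, 2025.
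8. P. Dütting, M. Feldman, M. Molina. Optimal online stochastic matching. arXiv:2610.19866, 2026.
9. G. Goel, A. Mehta. Online budgeted matching in random input models with applications to Adwords. *SODA*, 2008.
10. B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online $b$-matching. *Theoretical Computer Science*, 2000.
11. R. M. Karp, M. Sipser. Maximum matchings in sparse random graphs. *FOCS*, 1981.
12. R. M. Karp, U. V. Vazirani, V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
13. M. Mahdian, Q. Yan. Online bipartite matching with random arrivals: an approach based on strongly factor-revealing LPs. *STOC*, 2011.
14. A. Mastin, P. Jaillet. Greedy online bipartite matching on random graphs. arXiv:1307.2536, 2013.
15. V. Mirrokni, S. Oveis Gharan, M. Zadimoghaddam. Simultaneous approximations for adversarial and stochastic online budgeted allocation. *SODA*, 2012.
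16. N. Noiry, V. Perchet, F. Sentenac. Online matching in sparse random graphs: non-asymptotic performances of greedy algorithm. *NeurIPS*, 2021.
17. P. Xu. Online stochastic matching: balanced flows and improved integral-rate bounds. arXiv:2612.22276, 2026.

## A Maximum matchings

The hard instances use the following known result.

**Proposition** ([4]; [5, Theorem 2.8]). *For $a>0$, let $x$ be the smallest solution of $x=ae^{-ae^{-x}}$, and let $y=ae^{-x}$. The maximum matching size of the bipartite graph $G(N,N,a/N)$, divided by $N$, converges in probability to*
$$\mu(a)=2-\frac{x+y+xy}{a}.$$

We have $\mu(a)\to1$ as $a\to\infty$. Adding or deleting $o(N)$ nodes does not affect the limit.

Theorem 3 needs an upper bound on OPT for every block model. Assume that all $p_{c,d}<1$. On $[0,1]$, put
$$g(x)=x(1-\ln x),\qquad h(x)=1-g(x).$$
The function $g$ is increasing and concave, with $g(0)=0$ and $g(1)=1$. For $x\in[0,1]^C$, define
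$$\Phi(x)=T\sum_d\nu(d)\Big(1-\prod_c(1-p_{c,d})^{N_cx_c}\Big),\qquad V=\min_{x\in[0,1]^C}\Big\{\Phi(x)+\sum_cN_ch(x_c)\Big\}.$$
The function $\Phi$ is smooth, concave and nondecreasing in each coordinate. If a set contains $N_cx_c$ nodes of each class $c$, an arrival has a neighbor in it with probability $\Phi(x)/T$.

The next bound also follows from [8, Theorem 3.1], and is a finite form of the variational bounds in [4, 2]. We give a direct proof by interpolation, in the spirit of [3].

**Lemma 1.** *With a Poisson number of arrivals of mean $T$, the expected maximum matching size is at most $V$.*

*Proof.* Fix $x$ and set $\lambda_c=\partial_c\Phi(x)/N_c\ge0$. For $s\in[0,1]$, build a graph with $\mathrm{Poisson}(sT)$ ordinary arrivals. Independently, attach to each offline node of class $c$ a $\mathrm{Poisson}((1-s)\lambda_c)$ number of online nodes of degree one. Let $f(s)$ be the expected maximum matching size.

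Let $Y_c$ be the fraction of nodes of class $c$ that are missed by some maximum matching. A new online node increases the matching number exactly when it is adjacent to such a node. Differentiating the Poisson probabilities and using the concavity of $\Phi$, we get
$$f'(s)=\mathbb E\Big[\Phi(Y)-\sum_cN_c\lambda_cY_c\Big]\le\Phi(x)-\sum_cN_c\lambda_cx_c .$$
Also $f(0)=\sum_cN_c(1-e^{-\lambda_c})$. Since $1-e^{-\lambda}-\lambda x_c\le h(x_c)$ for every $\lambda\ge0$, it follows that $f(1)\le\Phi(x)+\sum_cN_ch(x_c)$. ∎

## B Proof of Theorem 1

**Policies that commit to a class.** Take $b_c=1/C$, $\alpha=1$ and $a_{c,d}=1$ for all $c,d$. Each attempt succeeds with probability at most $1/C+o(1)$, whereas $\mathbb E[\mathrm{OPT}]/N\to\mu(1)>0$. Let $C\to\infty$.

**Lower bound for Ex-post Balance.** This is the usual bound for greedy policies (compare [9]). For any fixed set $F$ of offline nodes,
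$$\mathbb E[\mathrm{OPT}]\le N-|F|+T\,\mathbb P(\text{a fresh arrival has a neighbor in }F).$$
Applying this to the current free set gives
$$\mathbb E[M(t)-M(t-1)]\ge\big(\mathbb E[\mathrm{OPT}]-\mathbb E[M(t-1)]\big)/T.$$
Hence $\mathbb E[M(T)]\ge(1-1/e)\,\mathbb E[\mathrm{OPT}]$.

**Upper bound for Ex-post Balance.** Take $D=C$, uniform $b$ and $\nu$, $\alpha=1$, and $a_{c,d}=C^3\,\mathbf 1\{d\le c\}$. The diagonal blocks alone give $\mathbb E[\mathrm{OPT}]\ge(\mu(C^2)-o(1))N$.

Call a class *open* if it has at least $N/C^2$ free nodes. An arrival of class $d\le j$ has no free neighbor in an open class $j$ with probability at most $e^{-C}<1/C$. The index (1) of an open class $j$ thus exceeds $(j-1)/C$, and so exceeds the index of every lower class.

Let $j(t)$ be the largest open class just before arrival $t$, or $0$ if there is none. This sequence is nonincreasing. By the previous paragraph, arrival $t$ is matched to a class below $j(t)$ with probability at most $1/C$. Every earlier match in a class below $j(t)$ was of this kind. Therefore
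$$\mathbb E[M(t-1)]\le N\Big(\frac{C-\mathbb E[j(t)]+1}{C}+\frac1C+o(1)\Big).$$

Let $M'(t)\le M(t)$ count the matched arrivals $s\le t$ whose online class is at most $j(s)$. Then
$$\mathbb E[M'(t)-M'(t-1)]\le\frac{\mathbb E[j(t)]}{C}\le1+\frac2C+o(1)-\frac{\mathbb E[M'(t-1)]}{N}.$$
This gives $\mathbb E[M'(T)]\le\big((1+2/C)(1-1/e)+o(1)\big)N$.

All other matches use classes that are no longer open, so there are at most $N/C$ of them. The limiting ratio is at most $(1-1/e+3/C)/\mu(C^2)$. Let $C\to\infty$. ∎

## C Proof of Theorem 2

Take $C=1$, $D=2$, $\nu=(1/\alpha,\,1-1/\alpha)$, $a_{1,1}=a$ and $a_{1,2}=L$, where $L$ is a large constant. With high probability, there are $N+o(N)$ arrivals of the first class and $(\alpha-1)N+o(N)$ of the second.

**The maximum matching.** The decreasing map $r\mapsto ae^{-r}$ exchanges $x=\frac12\ln3$ and $y=\frac32\ln3$, and has a fixed point between them. Its second iterate has a strictly log-concave derivative, so it has at most three fixed points by Rolle's theorem. Thus $x$ is the smallest one, and
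$$\mu(a)=2-\frac{2\ln3+\frac34\ln^23}{a}=2-\alpha .$$

A maximum matching of the first online class leaves $(\alpha-1)N+o(N)$ offline nodes free. The edges of the second class are independent of this matching. Applying the Proposition again gives
$$\liminf_N\ \mathbb E[\mathrm{OPT}]/N\ge2-\alpha+(\alpha-1)\,\mu\big(L(\alpha-1)\big),$$
which tends to $1$ as $L\to\infty$.

**Online policies.** Given the past, arrival $t+1$ has a free neighbor with probability at most $1-\alpha^{-1}(1-a/N)^{N-M(t)}$. This expression is concave in $M(t)$. So, for any policy, $z_t=1-\mathbb E[M(t)]/N$ satisfies
$$z_{t+1}\ge z_t-\frac1N\Big(1-\frac1\alpha(1-a/N)^{Nz_t}\Big).$$

For large $N$, the right side is increasing in $z_t$. We may therefore compare $z_t$ with the recursion in which equality holds. Up to a vanishing error, that recursion is the Euler scheme on $[0,1]$ for
$$\dot z=-(\alpha-e^{-az}),\qquad z(0)=1 .$$
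Hence $\liminf_Nz_T\ge z(1)$.

The function $w=e^{az}$ solves $\dot w=-a(\alpha w-1)$, so
$$z(1)=\frac1a\ln\Big(e^{a-a\alpha}+\frac{1-e^{-a\alpha}}\alpha\Big).$$
Numerically, $a=2.854278\ldots$, $\alpha=1.086942\ldots$ and $z(1)=0.17733\ldots$ This bound does not depend on $L$, and the theorem follows by letting $L\to\infty$. ∎

## D Proof of Theorem 3

The proof has four steps.

- We express the surplus over the ratio $1-e^{1-e}$ as an integral of a nonnegative slack.
- We show that this surplus controls how far the classes deviate from a reference curve.
- We use the independence of edges to bound the slack at two times from below.
- We integrate over pairs of times.

Put $\eta=n^{-1/2}$. We may assume that $\eta\le1/8$, since otherwise the claim is trivial. Both expectations are polynomials in the $p_{c,d}$, so we may also assume that all $p_{c,d}<1$.

### D.1 The surplus

From now on, nodes arrive at the times of a Poisson process of rate $T$ on $[0,1]$, and $t$ denotes continuous time. Let $A$ be the expected size of the matching built by Fraction Balance in this process. Lemma 1 gives $A\le V$.

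**Lemma 2.** *In the model with exactly $T$ arrivals, $\mathbb E[M(T)]\ge A$ and $V\ge(1-\eta/2)\,\mathbb E[\mathrm{OPT}]$.*

*Proof.* The free set shrinks, and the policy matches whenever it can. So $j\mapsto\mathbb E[M(j)]$ is concave, and Jensen's inequality gives the first claim.

By restricting a maximum matching to a random subset of the arrivals, the expected optimum with $j$ arrivals is at least $\min(1,j/T)\,\mathbb E[\mathrm{OPT}]$. For $\Pi\sim\mathrm{Poisson}(T)$, we have $\mathbb E(T-\Pi)_+=\frac12\mathbb E|T-\Pi|\le\sqrt T/2$. Lemma 1 now gives the second claim. ∎

Let $Z_c(t)$ be the free fraction of class $c$ at time $t$. Then $Z$ is a finite Markov chain. For a threshold $\tau\ge0$, define the truncated vector $Z^\tau$ by $Z^\tau_c=Z_c\mathbf 1\{Z_c>\tau\}$. An arrival is matched to a class above the threshold exactly when it has a free neighbor in such a class. Thus
$$\text{matches into }\{c:Z_c>\tau\}\text{ occur at total rate }\Phi(Z^\tau).\tag{2}$$

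Define the *slack*
$$S(x)=\Phi(x)+\sum_cN_ch(x_c)-V\ge0 .$$
The reference curve and the potential are given by
$$\xi=e^{1-e},\qquad \zeta(t)=e^{1-e^t},\qquad k=k(t)=e^{1-t},$$
$$P(t,x)=e^{1-k}x^k=\xi\,\big(x/\zeta(t)\big)^k,\qquad R(t,x)=P(t,1)-P(t,x).$$
For $t<1$, direct differentiation gives
$$\dot\zeta=-g(\zeta),\qquad P_t=g(x)P_x,\qquad P_{xx}\ge0,\qquad P_x(t,x)=\int_0^xP_{xx}(t,\tau)\,d\tau\le1 .\tag{3}$$
Finally, define the *surplus*
$$I=\int_0^1\!\!\int_0^1P_{xx}(t,\tau)\,\mathbb E\,S(Z(t)^\tau)\,d\tau\,dt\ \ge0 .$$

**Lemma 3.** *We have $A\ge(1-\xi)V+I-3\eta V$. Moreover, for every $t\in[0,1]$,*
$$\mathbb E\sum_cN_cR(t,Z_c(t))\le R(t,\zeta(t))\,V+I .$$

*Proof.* Let $F(t)=\sum_cN_cR(t,Z_c(t))$. Then $F(0)=0$ and $\mathbb EF(1)=A$. By (3), the derivative of $F$ between matches is
$$\sum_cN_c\big[P_x(t,1)-g(Z_c)P_x(t,Z_c)\big]=\int_0^1P_{xx}(t,\tau)\sum_cN_ch(Z_c^\tau)\,d\tau .$$

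Consider a match in a class $c$ with $j$ free nodes. By convexity of $P$, it increases $F$ by $P_x(t,Z_c)$ minus an error that lies between $0$ and
$$P_x(t,Z_c)\big(1-(1-1/j)^{k-1}\big)\le2/j .$$
The values of $j$ decrease from $N_c$. So the average error per match in class $c$ is at most $2(1+\ln N_c)/N_c\le3\eta$. The expected total error is therefore at most $3\eta A\le3\eta V$.

By (2) and (3), the main terms $P_x(t,Z_c)$ accumulate at rate $\int_0^1P_{xx}(t,\tau)\Phi(Z^\tau)\,d\tau$. Adding the two contributions gives
$$\mathbb EF(t)=\int_0^t\!\!\int_0^1P_{xx}(s,\tau)\big[V+\mathbb E\,S(Z(s)^\tau)\big]\,d\tau\,ds-\mathrm{err}(t),\qquad0\le\mathrm{err}(t)\le3\eta V .$$
The coefficient of $V$ is $\int_0^tP_x(s,1)\,ds=P(t,1)-\xi=R(t,\zeta(t))$, which equals $1-\xi$ at $t=1$. Both claims follow, since $S\ge0$. ∎

This already gives the ratio $1-e^{1-e}$. It remains to show that $I$ is at least a fixed fraction of $V$.

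### D.2 Deviation from the reference curve

For $t>0$, define
$$\rho_t(x)=\min\Big(1,\frac{1-x}{1-\zeta(t)}\Big),\qquad \Delta_t(x)=R(t,x)-R(t,\zeta(t))\,\rho_t(x).$$

**Lemma 4.** *For $0<t\le3/4$,*
$$\mathbb E\sum_cN_c\,\rho_t(Z_c(t))\ge\Big(1-\frac{4\eta}{1-\zeta(t)}\Big)V,\qquad \mathbb E\sum_cN_c\,\Delta_t(Z_c(t))\le I+4\eta V .$$

*Proof.* For a shift $\varepsilon\in(0,\eta)$, write $\beta=\beta(t)=\zeta(t+\varepsilon)$ and
$$W(t)=\sum_cN_c\min(1-Z_c(t),\,1-\beta(t)).$$
Between matches, $W$ grows at rate $g(\beta)\sum_{c:Z_c\le\beta}N_c$ almost everywhere. No match decreases $W$. A match in a class with $Z_c>\beta$ increases it by $1$, unless $Z_c<\beta+1/n$. In that case we call the match *exceptional*.

On $[0,1]$ we have $|\dot\zeta|\ge g(\xi)>1/3$. So a given match made by time $3/4$ is exceptional for a set of shifts of length at most $3/n$. By averaging over $\varepsilon$, we can fix a shift for which the expected number of exceptional matches by time $3/4$ is at most $3A/(n\eta)\le3\eta V$. Let $\ell(t)$ be their expected rate.

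Put $w=\mathbb EW$. By (2) and $S(Z^\beta)\ge0$, almost everywhere,
$$\dot w\ge V-\mathbb E\sum_cN_c\,h(\max(Z_c,\beta))-\ell\ \ge\ V-\frac{h(\beta)}{1-\beta}\,w-\ell .$$
The second inequality uses the convexity of $h$ and $h(1)=0$.

Since $-\dot\beta=1-h(\beta)$, the difference $f=(1-\beta)V-w$ satisfies
$$\dot f\le-\frac{h(\beta)}{1-\beta}f+\ell,\qquad f(0)\le\eta V .$$
Hence $f\le4\eta V$ on $[0,3/4]$. Because $\beta\le\zeta(t)$, we also have $\sum_cN_c\rho_t(Z_c)\ge W/(1-\beta)$, and the first claim follows.

The second claim follows from the first, Lemma 3, and the bound $R(t,\zeta(t))\le1-\zeta(t)$ given by (3). ∎

Next we bound $\Delta_t$ from below. Put $y_t(x)=\min(1,x/\zeta(t))$.

**Lemma 5.** *For $0<t<1$ and $x\in[0,1]$, we have $\Delta_t(x)\ge\xi\,(1-y_t(x)^{k(t)})$. If moreover $\zeta(t)\in[0.35,0.5]$, then with $u=\max(x,\zeta(t))$,*
$$\frac9\xi\,\Delta_t(x)\ge9\big(1-y_t(x)^{k(t)}\big)+4(1-u)(u-\zeta(t)).$$

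*Proof.* For $x\le\zeta(t)$, both statements are equalities. For $x\ge\zeta(t)$, we have $y_t(x)=1$, and $\Delta_t$ is the concave function $R(t,\cdot)$ minus its chord over $[\zeta(t),1]$. It is therefore nonnegative.

If $\zeta(t)\in[0.35,0.5]$, then $k=e/(1-\ln\zeta(t))\in[1.3,1.7]$. So
$$P_{xx}=k(k-1)e^{1-k}x^{k-2}\ge0.39\,e^{-0.7}>0.16 .$$
Thus $\Delta_t(x)\ge0.08\,(1-x)(x-\zeta(t))$ for $x\ge\zeta(t)$. We conclude using $9/\xi>50$. ∎

### D.3 The gain from independent edges

For numbers or vectors $u\le v$, write $u^\pm=u\pm(v-u)/2$. The four points $u^-,u,u^+,v$ are equally spaced.

**Lemma 6.** *If $u,v\in[0,1]^C$ and $u\le v\le3u$ coordinatewise, then $u^\pm\in[0,1]^C$ and*
$$4\Phi(v)+5\Phi(u)\ge8\Phi(u^+)+\Phi(u^-).$$

*Proof.* The first claim is immediate. The function $\Phi$ is a nonnegative combination of functions $1-e^{-\langle\lambda,x\rangle}$ with $\lambda\ge0$. For one such function, put $q=e^{-\langle\lambda,v-u\rangle/2}\le1$. The left side minus the right side is
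$$e^{-\langle\lambda,u^-\rangle}(1-5q+8q^2-4q^3)=e^{-\langle\lambda,u^-\rangle}(1-q)(1-2q)^2\ge0 .\qquad∎$$

The next lemma measures how much $g$ violates this inequality. For scalars $u\le v\le3u$ in $[0,1]$, define
$$J(u,v)=8g(u^+)+g(u^-),\qquad K(u,v)=J(u,v)-4g(v)-5g(u).$$
Let $\kappa$ be the affine function with $\kappa(0.35)=0.04$ and $\kappa(0.5)=0.08$.

**Lemma 7.** *Let $\bar u\in[0.35,0.5]$, $v\in[\bar u+\frac12,1]$ and $u\in[\bar u,v]$. Then*
$$K(u,v)+4(1-u)(u-\bar u)\ge\kappa(\bar u)\,\frac{1-u}{1-\bar u}.$$

*Proof.* We first show that $K(u,v)\ge\kappa(u)$ on the triangle $\{u\ge0.35,\ u+\frac12\le v\le1\}$. This holds at the vertices:
$$K(0.35,0.85)=0.0424\ldots,\qquad K(0.35,1)=0.0524\ldots,\qquad K(0.5,1)=0.0897\ldots$$

On the triangle, $v\ge2u$, $0<u^-\le u/2$ and $u^++u^-=2u$. Using $g''(x)=-1/x$, we obtain three concavity statements.

- On the side $u=0.35$,
$$K_{vv}=\frac4v-\frac2{u^+}-\frac1{4u^-}\le\frac4{0.85}-\frac2{0.675}-\frac1{0.4}<0 .$$
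- Along the side $v=u+\frac12$, the Cauchy–Schwarz inequality bounds the second derivative:
$$\frac4v+\frac5u-\frac8{u^+}-\frac1{u^-}\le\frac7u-\frac{(1+\sqrt8)^2}{2u}<0 .$$
- For fixed $v$,
$$K_{uu}=\frac5u-\frac2{u^+}-\frac9{4u^-}\le\frac{5-1-4.5}{u}<0 .$$

The first two statements extend the inequality from the vertices to these two sides. The third extends it to the whole triangle. This proves the lemma when $u=\bar u$.

Now fix $\bar u$ and $v$. On $[\bar u,v]$ we have $0<u^-\le u$, so $K_{uu}\le11/(4u)<8$. The left side of the lemma is therefore concave in $u$, while the right side is affine. It remains to check the endpoint $u=v$. There $K(v,v)=0$, and $4(v-\bar u)\ge2>\kappa(\bar u)/(1-\bar u)$. ∎

We now apply these inequalities to the process. For $t<1$, let $\tau_t$ be a random threshold, independent of $Z$, with
$$\mathbb P(\tau_t<x)=y_t(x)^{k(t)-1},$$
and put $\bar S(t)=\mathbb E\,S(Z(t)^{\tau_t})$. The density of $\tau_t$ on $[0,\zeta(t)]$ is $P_{xx}(t,\cdot)/P_x(t,\zeta(t))$, and $P_x(t,\zeta(t))=e\xi/g(\zeta(t))$. Therefore
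$$I\ge\int_0^1\frac{e\xi}{g(\zeta(t))}\,\bar S(t)\,dt .\tag{4}$$

**Lemma 8.** *Let $\bar u\in[0.35,0.5)$. Define $s<t$ by $\zeta(s)=\bar u+\frac12$ and $\zeta(t)=\bar u$. Then*
$$4\bar S(s)+5\bar S(t)\ge\kappa(\bar u)(1-8\eta)V-\frac{18}\xi\,(I+4\eta V).$$

*Proof.* Condition on the process $Z$, and draw $\tau_s$ and $\tau_t$ independently. For each class, put
$$u_c=\max(Z_c(t),\zeta(t)),\qquad v_c=\max(Z_c(s),\zeta(s)),$$
$$\sigma_c=y_s(Z_c(s))\;y_t(Z_c(t))\;\mathbf 1\{Z_c(s)>\tau_s,\ Z_c(t)>\tau_t\}\in[0,1].$$
Since $Z$ is nonincreasing and $u_c\ge0.35$, we have $u_c\le v_c\le3u_c$. With coordinatewise products, we also have
$$\sigma u\le Z(t)^{\tau_t}\le u,\qquad \sigma v\le Z(s)^{\tau_s}\le v .$$

We use the monotonicity of $\Phi$ and apply Lemma 6 to $\sigma u$ and $\sigma v$. The inequality $S\ge0$ at the two auxiliary points then gives
$$4\Phi(Z(s)^{\tau_s})+5\Phi(Z(t)^{\tau_t})\ge9(V-N)+\sum_cN_c\,J(\sigma_cu_c,\sigma_cv_c).$$
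Concavity of $g$ and $g(0)=0$ give $J(\sigma_cu_c,\sigma_cv_c)\ge\sigma_cJ(u_c,v_c)$. As $g$ is increasing and $J\le9$, it follows that
$$4S(Z(s)^{\tau_s})+5S(Z(t)^{\tau_t})\ge\sum_cN_c\big[K(u_c,v_c)-9(1-\sigma_c)\big].\tag{5}$$

The mean of $\sigma_c$ over the two thresholds is $y_s(Z_c(s))^{k(s)}\,y_t(Z_c(t))^{k(t)}$. So the mean of $1-\sigma_c$ is at most
$$\big(1-y_s(Z_c(s))^{k(s)}\big)+\big(1-y_t(Z_c(t))^{k(t)}\big).$$
By Lemmas 7 and 5, the mean of the bracket in (5) is therefore at least
$$\kappa(\bar u)\,\rho_t(Z_c(t))-\frac9\xi\,\Delta_s(Z_c(s))-\frac9\xi\,\Delta_t(Z_c(t)).$$

Finally, we take the expectation over $Z$ and apply Lemma 4. It applies because $0<s<t\le\ln(1-\ln0.35)<3/4$. The factor $1-8\eta$ comes from $1-\zeta(t)\ge1/2$. ∎

### D.4 End of the proof

Substitute $x=\zeta(t)$ in (4). This gives
$$I\ge e\xi\int_\xi^1\frac{\bar S(\zeta^{-1}(x))}{g(x)^2}\,dx .$$
We keep only the intervals $[0.85,1]$ and $[0.35,0.5]$. On the first, $g^{-2}\ge1$. On the second, $g^{-2}\ge g(1/2)^{-2}>5/4$. By Lemma 8,
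$$I\ge\frac{e\xi}4\int_{0.35}^{0.5}\Big[\kappa(\bar u)(1-8\eta)V-\frac{18}\xi(I+4\eta V)\Big]\,d\bar u .$$

The integral of $\kappa$ over this interval is $0.009$. Rearranging gives
$$(1+0.675\,e)\,I\ge0.00225\,e\xi\,(1-8\eta)V-2.7\,e\,\eta V .$$
Here $e\xi=0.48758\ldots$ and $1+0.675\,e=2.83484\ldots$, so
$$I\ge(0.00038-3\eta)V .$$

Since $1-\xi=0.820625\ldots$, Lemma 3 yields $A\ge(0.821-6\eta)V$. By Lemma 2,
$$\mathbb E[M(T)]\ge(0.821-6\eta)(1-\eta/2)\,\mathbb E[\mathrm{OPT}]\ge(0.821-7\eta)\,\mathbb E[\mathrm{OPT}].$$
In the sparse regime $n\to\infty$, so the bounds on the competitive ratio follow from this inequality and Theorem 2. ∎
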